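# Tight Learnability Gaps for Online Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In online strategic classification, agents alter their features to obtain a positive prediction, and the learner sees only the altered features. For a class of Littlestone dimension $d$ and a manipulation graph of out-degree $k$, Cohen, Mansour, Moran and Shao (2024) placed the optimal deterministic mistake bound between $\Omega(dk)$ and $O(dk\log k)$. Hutton, Melrod and Shao (2026) gave bounds for randomized learners, which also differ by logarithmic factors, and an agnostic bound for finite classes.

We determine the worst-case rates in all three problems, for every $k\ge2$, every horizon $T$, and every $d$ above an absolute constant. The deterministic mistake bound is $(1+o(1))\,dk\ln k$ as $d,k\to\infty$. With $D=d\ln k$, the randomized mistake bound is $\Theta(\min\{T,\sqrt{TD/\ln(2+T/D)},kD\})$, which improves both the known upper bound and the known lower bound. The agnostic regret is $\Theta(\min\{T,\sqrt{dT\ln(k+T/d)}\})$. In particular, manipulation forces an extra $\sqrt{\log T}$ factor in the regret even when every agent has at most two moves.

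## 1 Introduction

People who are evaluated by a published rule adapt to it. A borrower may rearrange accounts to pass a credit check without becoming more likely to repay. Strategic classification (Hardt et al., 2016) asks how to learn accurate rules in spite of such behavior. Following Zhang and Conitzer (2021), we describe the feasible changes by a directed *manipulation graph*.

Manipulation also hides information. In the *post-manipulation feedback* setting of Ahmadi et al. (2023), the learner commits to a classifier and then sees only where the agent ended up. It usually cannot tell how another classifier would have treated that agent. Cohen et al. (2024, Theorems 9 and 10) showed that finite Littlestone dimension and bounded out-degree still guarantee a finite mistake bound. They left a logarithmic gap in that bound, and they left the agnostic case open. We ask:

<p align="center"><b>What is the exact price of manipulation in online learning?</b></p>

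### 1.1 Results Overview

Throughout, the class has Littlestone dimension at most $d\ge1$, and the graph has out-degree at most $k\ge2$. Put $D=d\ln k$ and

$$
\Phi(T)=\min\left\{T,\ \sqrt{\frac{TD}{\ln(2+T/D)}},\ kD\right\},\qquad
\Psi(T)=\min\left\{T,\ \sqrt{dT\ln\left(k+\frac Td\right)}\right\}.
$$

| Setting | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| Realizable, deterministic | $O(dk\log k)$ | $d(k-1)$ | $(1+o(1))\,dk\ln k$ (Thms 1, 2) |
| Realizable, randomized | $O(\min\{\sqrt{TD},kD\})$ | $\Omega(\min\{\sqrt{Td},dk\})$ | $\Theta(\Phi(T))$ (Thms 3, 4) |
| Agnostic | $O(\sqrt{T\log\lvert\mathcal H\rvert})$ | $\Omega(\sqrt{TD})$ | $\Theta(\Psi(T))$ (Thms 5, 6) |

*Table 1. Earlier bounds are shown for $T\ge D$. Those in the first row are from Cohen et al. (2024), whose construction also implies the earlier agnostic lower bound. The others are from Hutton et al. (2026). Our upper bounds hold for all $d$. Theorem 2 needs $d\ge3$, and Theorems 4 and 6 need $d\ge60$.*

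**Deterministic learners.** The factor $\log k$ in the bound of Cohen et al. is necessary, and the leading constant is $1$.

**Randomized learners.** At $T=dk$, our algorithm improves the upper bound of Hutton et al. by a factor of order $\sqrt{\log k}$. For $T\ge dk^2\ln^2k$, every learner can be forced to make $\Omega(dk\log k)$ mistakes in expectation, even by i.i.d. agents.

**Agnostic learning.** Every Littlestone class admits sublinear regret, which answers the question of Cohen et al. for this setting. The rate is worse than in their *fully informative* setting, where the original features are seen in advance. There, the induced class has Littlestone dimension $O(D)$, so the regret is $O(\sqrt{TD})$ by Alon et al. (2021). For fixed $d\ge60$ and $k\ge2$, the ratio between the two rates is unbounded in $T$.

### 1.2 Related work

Ahmadi et al. (2023) introduced biased majority voting and exploration by the all-positive classifier. Cohen et al. (2024) handled infinite classes by splitting experts. We use all three devices. Ahmadi, Yang and Zhang (2024) characterized the deterministic mistake bound of each instance by a strategic Littlestone dimension. Theorems 1 and 2 give its largest possible value asymptotically.

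The closest work is Hutton et al. (2026). Our realizable randomized algorithm refines their mixture of exploration and expert sampling. Our realizable lower bound builds on their hidden-index graph, including its auxiliary agents that punish exploration. Our agnostic upper bound extends their finite-class result with standard tools: importance weighting as for feedback graphs (Alon et al., 2015), weight sharing (Herbster and Warmuth, 1998), and the cover of Ben-David et al. (2009).

Our deterministic results adapt ideas from multiclass learning with bandit feedback. There, Auer and Long (1999), Long (2020) and Geneson (2021) established a price of $(1+o(1))k\ln k$, and the use of linear functions over a finite field is Long's. In that problem randomization removes the logarithm (Filmus et al., 2024), so Theorem 4 needs a further construction. Our information-theoretic argument compares the learner's observations with a reference process, in the spirit of the interactive Fano method (Chen et al., 2024).

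## 2 Model

### 2.1 Strategic Classification

The learner knows a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a directed graph on $\mathcal X$. Let $N[x]$ consist of $x$ and its out-neighbors, so $|N[x]|\le k+1$. As in Cohen et al. (2024), in-degrees are unrestricted.

A classifier $f:\mathcal X\to\{0,1\}$ induces the labeling
$$\bar f(x)=\max_{v\in N[x]}f(v).$$
If $f(x)=0$ and $\bar f(x)=1$, an agent $(x,y)$ moves to a positive out-neighbor. Otherwise it stays at $x$. The loss of $f$ is $\mathbf 1\{\bar f(x)\ne y\}$.

Our upper bounds allow arbitrary tie-breaking. In our lower bounds, each node breaks ties by a fixed ranking of its out-neighbors, and the learner knows these rankings.

### 2.2 Learning with Strategic Agents

In round $t$, the adversary chooses $(x_t,y_t)$. It knows the past, but not the learner's current random choices. The learner deploys any classifier $f_t$ without seeing $x_t$. The agent responds to $f_t$ and ends at $v_t$, and the learner observes $(v_t,y_t)$. The regret is
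$$\sum_{t=1}^T\mathbf 1\{\bar f_t(x_t)\ne y_t\}-\min_{h\in\mathcal H}\sum_{t=1}^T\mathbf 1\{\bar h(x_t)\ne y_t\}.$$
A sequence is *realizable* if the minimum is zero.

To *explore* is to deploy the all-positive classifier. A round is *revealing* if the learner explores or if $f_t(v_t)=0$. In a revealing round the learner knows that $v_t=x_t$.

### 2.3 Experts

The Standard Optimal Algorithm (SOA) is deterministic and makes at most $d$ mistakes on every ordinary sequence labeled by a member of $\mathcal H$ (Littlestone, 1988). Extend it arbitrarily to other sequences.

An *expert* is a copy of SOA that has been fed some examples. We identify it with its current classifier $A$. Its *correction at $v$* is the copy that is also fed $(v,1-A(v))$. An expert is *faithful to $h\in\mathcal H$* if it arises from a fresh copy by corrections whose labels agree with $h$. Two facts follow directly.

- **(F1)** A faithful expert has undergone at most $d$ corrections.
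- **(F2)** If $A$ is faithful to $h$ and $\bar A(x)\ne\bar h(x)$, then its correction at some $v\in N[x]$ is faithful to $h$.

To *split weight $w$ from $A$ around $x$* is to create the corrections of $A$ at all $v\in N[x]$, each with weight $w/|N[x]|$. Every algorithm below starts with one fresh expert of weight $1$. We write $W_t$ for the total weight at the start of round $t$, and $p_t$ for the normalized weights.

## 3 Highlights of the Main Results

Complete proofs are in the appendices.

### 3.1 Deterministic Learning in the Realizable Setting

The first algorithm is that of Cohen et al. (2024) with different parameters.

**Algorithm 1** (parameter $0<\lambda<1$).

- *Prediction:* Set $f_t(v)=1$ if and only if $p_t\{A:A(v)=1\}\ge1/(k+2)$.
- *False positive:* Replace each $A$ with $A(v_t)=1$ by its correction at $v_t$, with weight $\lambda w_A$.
- *False negative:* For each $A$ with $\bar A(v_t)=0$, split weight $\lambda w_A$ around $v_t$ and delete $A$.

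**Theorem 1.** *On every realizable sequence, Algorithm 1 makes at most $\frac{(k+2)d}{1-\lambda}\ln\frac{k+1}{\lambda}$ mistakes. For $\lambda=1/\ln k$ and $k\to\infty$, this is $(1+o(1))\,dk\ln k$.*

**Theorem 2.** *For every $d\ge3$, there are a class and a graph on which every deterministic learner can be forced to make $(1-o(1))(d-2)k\ln k$ mistakes on a realizable sequence. The $o(1)$ term tends to zero as $k\to\infty$, uniformly in $d$. The bound holds even if $x_t$ is revealed after each round.*

### 3.2 Randomized Learning in the Realizable Setting

We make two changes to the algorithm of Hutton et al. (2026). We update aggressively in every revealing round, and we deploy the union of two sampled experts. The union squares the probability of a false negative and at most doubles the probability of a false positive.

**Algorithm 2** (parameter $0<\gamma\le1/2$).

- *Prediction:* With probability $\gamma$, explore. Otherwise draw $A,A'\sim p_t$ independently and deploy $\max\{A,A'\}$.
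- *Update:* In a revealing round, for each $A$ with $\bar A(x_t)\ne y_t$, split weight $\gamma w_A$ around $x_t$ and delete $A$.

**Theorem 3.** *Against every realizable adversary, the expected number of mistakes of Algorithm 2 is at most*
$$\gamma T+\frac{2d\ln((k+1)/\gamma)}{\gamma\ln(1/\gamma)}.$$
*Choosing the better of Algorithms 1 and 2, suitably tuned, gives $O(\Phi(T))$ expected mistakes.*

**Theorem 4.** *For all $d\ge60$, $k\ge2$ and $T\ge1$, there are a class and a graph on which every learner makes $\Omega(\Phi(T))$ expected mistakes on some realizable sequence.*

The idea is to hide two indices in each copy of a small graph. With one hidden index, a lucky guess reveals about $\log k$ bits. With two, an agent who avoids one correctly guessed vertex can still move to the other guess. Because the agent's preferences are random, the learner does not recognize its partial success.

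### 3.3 Agnostic Learning

The loss of $f$ in round $t$ equals $1-y_t+c_t(f)$, where
$$c_t(f)=(2y_t-1)\mathbf 1\{\bar f(x_t)=0\}.$$
Whenever $c_t(f)\neq 0$, deploying $f$ reveals $x_t$. This keeps the variance of importance weighting bounded.

**Algorithm 3** (parameters $0<\gamma\le1$ and $\theta=d/(T+d)$).

- *Prediction:* With probability $\gamma$, explore. Otherwise deploy $A\sim p_t$.
- *Estimate:* In a revealing round, set $\omega_t=\gamma+(1-\gamma)p_t\{A:\bar A(x_t)=0\}$ and $\zeta_t(f)=\gamma c_t(f)/(2\omega_t)$. In other rounds, set $\zeta_t=0$.
- *Update:* In a revealing round, for each $A$ put $w'=w_A/(1+\zeta_t(A))$. Keep $A$ with weight $(1-\theta)w'$, and split weight $\theta w'$ from it around $x_t$.

**Theorem 5.** *Let $\Lambda=d\ln\big(2e(k+1)(1+T/d)\big)$ and $\gamma=\min\{1,\sqrt{2\Lambda/T}\}$. Against every adaptive adversary, Algorithm 3 has expected regret at most $\min\{T,4\sqrt{2\Lambda T}\}=O(\Psi(T))$.*

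**Theorem 6.** *For all $d\ge60$, $k\ge2$ and $T\ge1$, there are a class and a graph on which every learner has expected regret $\Omega(\Psi(T))$ on some sequence.*

In the main construction for Theorem 6, an agent's label depends on its *pair* of out-neighbors but is independent of either one alone. An agent who moves shows only one member of the pair.

## 4 Discussion

For $d\ge60$, these results determine the worst-case cost of post-manipulation feedback up to constant factors. We have not optimized this threshold, but some restriction on $d$ is necessary. When $d=1$, the fresh expert's first mistake leaves at most $k+1$ candidate corrections, one of which equals the target. Trying them in turn gives at most $k+1$ mistakes in total.

The graphs in Theorems 4 and 6 have large in-degree, and we do not know the optimal rates when in-degrees are bounded too. We also leave open an instance-by-instance characterization for randomized learners.

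## A Tools for the Lower Bounds

A *guard* of a node $u$ is a new node whose only arc goes to $u$. Any classifier with $f(u)=1$ errs on a negatively labeled agent at the guard. A *leaf* has no outgoing arcs. Unless specified otherwise, expectations over finite sets are uniform.

### A.1 Linear Functions

For $a\in\mathbb F_q^d$ and $z=(z_1,\dots,z_n)\in(\mathbb F_q^d)^n$, write $a(z)=(\langle a,z_1\rangle,\dots,\langle a,z_n\rangle)$. We use the following form of the leftover hash lemma (Impagliazzo et al., 1989).

**Lemma 7.**

*(i) Let $V\subseteq\mathbb F_q^d$ be nonempty, and let $\mu_z$ be the law of $a(z)$ for uniform $a\in V$. Then $\mathbb E_z\sum_s(\mu_z(s)-q^{-n})^2\le1/|V|$.*

*(ii) Let $n=2$, $\eta>0$ and $\varphi(z,s)\in[0,1]$. At most $q^2/\eta^2$ vectors $a$ satisfy $\mathbb E_z\varphi(z,a(z))>\mathbb E_{z,s}\varphi(z,s)+\eta$.*

**Proof.** Distinct $a,a'$ satisfy $a(z)=a'(z)$ with probability $q^{-n}$. Hence $\mathbb E_z\sum_s\mu_z(s)^2\le1/|V|+q^{-n}$, which is (i).

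For (ii), let $V$ be the set of such vectors and suppose it is nonempty. By Cauchy–Schwarz and (i),
$$\eta<\mathbb E_z\sum_s(\mu_z(s)-q^{-2})\varphi(z,s)\le q/\sqrt{|V|}.\qquad\blacksquare$$

### A.2 From One Round to Many

A *gadget over $\mathbb F_q$* is a finite graph with fixed tie-breaking, together with a classifier $h_s$ and an agent distribution $\mathcal D_s$ for each secret $s=(s_1,s_2)\in\mathbb F_q^2$. At each node $x$, the map $s\mapsto h_s(x)$ must be constant or have the form $\mathbf 1\{s_b=j\}$ or $\mathbf 1\{s_b\ne j\}$.

For a classifier $f$ on the gadget, let $\Delta_s(f)$ be its expected loss under $\mathcal D_s$ minus that of $h_s$. Let $P_s^f$ be the law of the observation $(v,y)$. Put
$$\Delta(f)=\mathbb E_s\Delta_s(f),\qquad Q^f=\mathbb E_sP_s^f,\qquad I(f)=\mathbb E_s\,\mathrm{KL}(P_s^f\,\|\,Q^f).$$
Thus $I(f)$ is the mutual information between a uniform secret and the observation.

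**Definition 8.** A gadget is *$(\delta,\alpha)$-hard* if every classifier $f$ satisfies
$$\Delta_s(f)\ge0\text{ for all }s,\qquad \Delta(f)\ge\delta,\qquad I(f)\le\alpha\Delta(f).$$

**Lemma 9.** *Suppose a gadget over $\mathbb F_q$ is $(\delta,\alpha)$-hard, with $\delta\ge q^{-7}$ and $\alpha\delta\ge q^{-4}$. For each $d\ge60$, there are a graph of the same out-degree and a class of Littlestone dimension at most $d$ on which every learner has expected regret at least*
$$\min\left\{\frac{\delta T}{4},\ \frac{d\ln q}{20\alpha}\right\}$$
*under some i.i.d. distribution of agents. If each $h_s$ has zero loss under $\mathcal D_s$, this distribution is realizable.*

**Proof.** *Construction.* Take a disjoint copy of the gadget for every $z\in(\mathbb F_q^d)^2$. For $a\in\mathbb F_q^d$, let $h_a$ equal $h_{a(z)}$ on copy $z$. Let $\mathcal D_a$ choose $z$ uniformly and draw an agent from $\mathcal D_{a(z)}$ in that copy. The realizability claim is immediate.

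Every nonconstant label records whether $a$ satisfies an affine equation. An ordinary online learner can predict that an equation holds exactly when it follows from the equations already seen to hold. Each mistake lowers the dimension of their solution space. Hence the Littlestone dimension is at most $d$.

*Each classifier has few exceptional targets.* Let $f$ have restrictions $f_z$ to the copies. Its excess loss over $h_a$ under $\mathcal D_a$ is
$$\Delta_a(f)=\mathbb E_z\Delta_{a(z)}(f_z)\ge0.$$
Let $P_a^f$ be its observation law. Let $Q^f$ choose $z$ uniformly and then draw from $Q^{f_z}$. An observation identifies its copy, so
$$K_a(f):=\mathrm{KL}(P_a^f\|Q^f)=\mathbb E_z\mathrm{KL}(P_{a(z)}^{f_z}\|Q^{f_z}).$$
Each divergence on the right is at most $2\ln q\le q$, because $Q^{f_z}\ge q^{-2}P_s^{f_z}$ for every $s$.

Put $\bar\Delta=\mathbb E_z\Delta(f_z)\ge\delta$. Apply Lemma 7(ii) with $\eta=q^{-8}$ to the functions $1-\Delta_s(f_z)$ and $\mathrm{KL}(P_s^{f_z}\|Q^{f_z})/q$. Outside a set $L(f)$ of at most $2q^{18}\le q^{19}$ vectors, we obtain
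$$\Delta_a(f)\ge\bar\Delta-q^{-8}\ge\bar\Delta/2,\qquad K_a(f)\le\alpha\bar\Delta+q^{-7}\le2\alpha\bar\Delta.$$
Therefore
$$a\notin L(f)\quad\Longrightarrow\quad\Delta_a(f)\ge\delta/2\ \text{ and }\ K_a(f)\le4\alpha\Delta_a(f).\tag{1}$$

*Change of measure.* Draw $a$ uniformly and then draw agents i.i.d. from $\mathcal D_a$. The expected regret is at least $R=\mathbb E\sum_t\Delta_a(f_t)$, so it suffices to bound $R$. The summands are nonnegative and $\delta dq^5\ge d\ln q/\alpha$, so we may assume $T\le dq^5$.

Let $\tau$ be the first round with $a\in L(f_t)$, and let $p=\Pr(\tau\le T)$. If $p\le1/2$, then (1) gives $R\ge\delta T/4$.

Suppose $p>1/2$. Define two laws for $a$ together with the transcript of classifiers and observations.

- Under $\mathbb Q$, every observation is drawn from $Q^{f_t}$.
- Under $\mathbb P'$, observations are drawn from $P_a^{f_t}$ for $t<\tau$ and from $Q^{f_t}$ for $t\ge\tau$.

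We have $\mathbb P'(\tau\le T)=p$. The chain rule and (1) give $\mathrm{KL}(\mathbb P'\|\mathbb Q)\le4\alpha R$. Under $\mathbb Q$ the transcript is independent of $a$, so
$$\mathbb Q(\tau\le T)\le Tq^{19-d}\le dq^{24-d}\le q^{-d/2}.$$
The last step uses $d\le2^{d/2-24}$, which holds for $d\ge60$. Data processing for the event $\{\tau\le T\}$ now yields
$$4\alpha R\ge p\cdot\frac d2\ln q-\ln2\ge\frac d5\ln q.\qquad\blacksquare$$

## B Deterministic Learning in the Realizable Setting

**Proof of Theorem 1.** On a false positive, the updated experts carry at least a $1/(k+2)$ fraction of the weight. On a false negative, $v_t=x_t$ and $f_t$ vanishes on $N[x_t]$. By a union bound, the updated experts again carry a fraction at least $1-\frac{k+1}{k+2}=\frac1{k+2}$. After $M$ mistakes, the total weight is therefore at most $\exp(-M(1-\lambda)/(k+2))$.

Let $h$ realize the sequence, and follow an expert faithful to $h$. On a false positive, $h(v_t)=0$, so an update preserves faithfulness. On a false negative, (F2) supplies a faithful successor. Each update retains at least a $\lambda/(k+1)$ fraction of the followed weight. By (F1), the total weight is always at least $(\lambda/(k+1))^d$. Comparing the two bounds proves the theorem. $\blacksquare$

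**Proof of Theorem 2.** Assume $k\ge3$, and let $q$ be the largest prime at most $k$. By the prime number theorem, $q=(1-o(1))k$.

For each $z\in\mathbb F_q^d$, create leaves $\ell_{z,j}$ for $j\in\mathbb F_q$, a root $r_z$ with arcs to these leaves, and a guard of $r_z$. Let $h_a$ be positive exactly on the leaves $\ell_{z,\langle a,z\rangle}$. As in Lemma 9, this class has Littlestone dimension at most $d$.

The adversary keeps the set $V$ of consistent vectors $a$, and computes the deterministic learner's next classifier $f$. While $|V|\ge(q\ln q)^2$, it acts as follows.

- *Some root $r_z$ has no positive leaf.* If $f(r_z)=0$, present $(r_z,1)$. Otherwise present its guard with label $0$. The learner errs, and $V$ is unchanged.
- *Every root $r_z$ has a positive leaf $\ell_{z,j(z)}$.* Lemma 7(i) with $n=1$ gives a $z$ with
$$\mu_z(j(z))\le\frac1q+\frac1{\sqrt{|V|}}\le\varepsilon:=\frac{1+1/\ln q}{q}<1.$$
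Present $(\ell_{z,j(z)},0)$. The learner errs, and $V$ loses at most an $\varepsilon$ fraction.

The set $V$ stays nonempty, so the sequence is realizable. The number of mistakes is at least
$$\frac{(d-2)\ln q-2\ln\ln q}{-\ln(1-\varepsilon)}=(1-o(1))(d-2)k\ln k.$$
The argument never uses that $x_t$ stays hidden after the round. $\blacksquare$

## C Randomized Learning in the Realizable Setting

Put $\rho=T/D$, $L=\ln(2+\rho)$ and $\mu=\sqrt{\rho/L}$, so that $\Phi(T)=D\min\{\rho,\mu,k\}$. We use two elementary observations.

- If $\mu\le2$, then $\rho\le10$ and $\Phi(T)=\Theta(T)$.
- If $\mu>2$, then $\rho>9$, and both $\ln\mu$ and $\ln(\rho L)$ are $\Theta(L)$.

### C.1 Upper Bound

**Proof of Theorem 3.** Condition on the past and on $(x_t,y_t)$. Let $\varepsilon=p_t\{A:\bar A(x_t)\ne y_t\}$. Let $\pi_t$ be the error probability of the union of two sampled experts, and let $\omega$ be the probability that the round is revealing.

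A revealing round multiplies the total weight by $\kappa=\gamma+(1-\gamma)(1-\varepsilon)$. We claim that
$$\mathbb E\ln\frac{W_t}{W_{t+1}}=\omega\ln\frac1\kappa\ \ge\ \frac{\pi_t}{2}\,\gamma\ln\frac1\gamma.\tag{2}$$

*Case $y_t=0$.* Here $1-\pi_t=(1-\varepsilon)^2$ and
$$\omega=\gamma+(1-\gamma)(1-\varepsilon)^2=\pi_t\gamma+(1-\pi_t).$$
Convexity of the square gives $\kappa^2\le\omega$. Concavity of $u\ln(1/u)$ then gives
$$\omega\ln\frac1\kappa\ge\frac\omega2\ln\frac1\omega\ge\frac{\pi_t}2\gamma\ln\frac1\gamma.$$

*Case $y_t=1$.* Here $\pi_t=\varepsilon^2$. By the AM–GM inequality and $\gamma\le1/2$, we have $\omega=\gamma+(1-\gamma)\varepsilon^2\ge\varepsilon\sqrt\gamma$. Also $\ln(1/\kappa)\ge1-\kappa\ge\varepsilon/2$. Since $\sqrt\gamma\ge\gamma\ln(1/\gamma)$, this proves (2).

By (F1) and (F2), $W_{T+1}\ge(\gamma/(k+1))^d$ on every realizable run. Summing (2) gives
$$\mathbb E\sum_t\pi_t\le\frac{2d\ln((k+1)/\gamma)}{\gamma\ln(1/\gamma)}.$$
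Exploration adds at most $\gamma T$ expected mistakes, which proves the first claim.

For the second claim, the trivial bound $T$ suffices if $\mu\le2$. Theorem 1 with $\lambda=1/2$ suffices if $\mu\ge k$. Otherwise set $\gamma=(\rho L)^{-1/2}<1/2$. Then $\ln(1/\gamma)=\Theta(L)=O(\ln k)$, and both terms of the bound are $O(D\mu)$. $\blacksquare$

### C.2 Lower Bound

**Lemma 10.** *Let $2\le m\le q$ be powers of two. There is a $\big(\frac1{12m\ln m},\frac{12}m\big)$-hard gadget over $\mathbb F_q$, of out-degree at most $2q$, in which each $h_s$ has zero loss under $\mathcal D_s$.*

**Proof.** *Construction.* Create leaves $\ell_{b,j}$ for sides $b\in\{1,2\}$ and $j\in\mathbb F_q$. Partition each side into $m$ equal *blocks*. Add the following nodes, and give each of them a guard.

- For each side $b$, add a root $r_b$ with arcs to all leaves of that side.
- For each pair $c=(c_1,c_2)$ of blocks, one per side, and each ordering $\sigma$ of the $2m$ blocks, add a node $u_{c,\sigma}$. It has arcs to all leaves outside $c_1\cup c_2$. It ranks blocks by $\sigma$, and it ranks the leaves within a block by one fixed order.

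Let $h_s$ be positive exactly at $\ell_{1,s_1}$ and $\ell_{2,s_2}$, and let $c(s)$ be the pair of blocks containing these leaves. Put $\beta=1/(2m\ln m)<1/2$.

With probability $\beta$, the distribution $\mathcal D_s$ produces the *informative* agent $(u_{c(s),\sigma},0)$ with $\sigma$ uniform. Otherwise it produces one of three types, each with probability $(1-\beta)/3\ge1/6$:

1. a uniform root, with label $1$;
2. the guard of a uniform root, with label $0$;
3. the guard of a uniform node $u_{c,\sigma}$, with label $0$.

The classifier $h_s$ is correct on all these agents, so $\Delta_s(f)\ge0$ for every $f$.

Fix $f$, draw $s$ uniformly, and write $c=c(s)$. The agent's type is independent of $s$, and only informative agents depend on $s$. Revealing the type can only add information, so
$$I(f)\le\beta\,I(c;v),\tag{3}$$
where $v$ is the final position of an informative agent. Let $J$ be the set of blocks that contain a positive leaf.

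*Case 1: $J$ misses a side $b$.* Then $f$ errs at $r_b$ or at its guard, so $\Delta(f)\ge1/12\ge\beta/6$. By (3), $I(f)\le2\beta\ln m=1/m\le(12/m)\Delta(f)$.

*Case 2: $J$ meets both sides.* Let $\phi$ be the fraction of the nodes $u_{c,\sigma}$ that $f$ labels positive. An informative agent is misclassified unless $J\subseteq\{c_1,c_2\}$, which has probability at most $m^{-2}$. Counting also the agents of type 3 gives
$$\Delta(f)\ge\frac{3\beta}4+\frac\phi6.\tag{4}$$

Let $B$ be the first block of $J\setminus\{c_1,c_2\}$ under $\sigma$. If that set is empty, let $B$ be the first block of $J$. Put $r=|J\cap\{c_1,c_2\}|\le2$. Given $c$, the divergence of the law of $B$ from the uniform law on $J$ is zero if $r=|J|$. Otherwise it equals
$$\ln\frac{|J|}{|J|-r}\le\frac r{|J|-r}\le\frac{3r}{|J|}.$$
Mutual information is at most the average divergence from any fixed law. Since $\mathbb Er=|J|/m$, we get $I(c;B)\le3/m$.

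Let $S$ indicate that the informative agent stays in place. Then $\pi:=\Pr(S=1)\le\phi+m^{-2}$. Bounding entropy by cross-entropy against a Bernoulli$(1/m)$ variable gives $H(S)\le\pi\ln m+2/m$.

When $S=0$, the block $B$ determines $v$. Therefore
$$
\begin{aligned}
I(c;v)&\le I(c;B)+H(S)+I(c;v\mid B,S)\\
&\le\frac3m+\Big(\pi\ln m+\frac2m\Big)+2\pi\ln m\ \le\ \frac7m+3\phi\ln m.
\end{aligned}
$$
By (3) and (4), $I(f)\le(7\beta+\tfrac32\phi)/m\le(12/m)\Delta(f)$.

In both cases $\Delta(f)\ge\beta/6=1/(12m\ln m)$. $\blacksquare$

**Proof of Theorem 4.** If $k\le3$, then $\Phi(T)=O(\min\{T,d\})$. Uniform labels on $d$ isolated shattered points force $\min\{T,d\}/2$ expected mistakes.

Let $k\ge4$. Let $q$ be the largest power of two at most $k/2$. Let $m$ be the largest power of two at most $\min\{q,\max\{2,\mu\}\}$. The gadget of Lemma 10 has $\delta\ge q^{-7}$ and $\alpha\delta=1/(m^2\ln m)\ge q^{-4}$. Since $\ln q=\Theta(\ln k)$, Lemma 9 gives a mistake lower bound of
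$$\Omega\left(\min\left\{\frac T{m\ln m},\ mD\right\}\right).$$

If $\mu\le2$, then $m=2$ and this is $\Omega(T)$. If $\mu>2$, then $mD=\Omega(D\min\{\mu,k\})$ and
$$\frac T{m\ln m}\ge\frac{D\mu^2L}{\mu\ln\mu}=\Omega(D\mu).$$
In both cases the bound is $\Omega(\Phi(T))$. By averaging, it holds for some fixed realizable sequence. $\blacksquare$

## D Agnostic Learning

### D.1 Upper Bound

**Proof of Theorem 5.** The regret never exceeds $T$, so assume $T\ge2\Lambda$. Let $\mathbb E_t$ condition on the past and on $(x_t,y_t)$. The round is revealing with probability $\omega_t$, and
$$\omega_t\ge\max\{\gamma,\ p_t\{A:\bar A(x_t)=0\}\}.$$
Consequently
$$|\zeta_t(f)|\le\frac12,\qquad \mathbb E_t\zeta_t(f)=\frac\gamma2c_t(f),\qquad \mathbb E_t\sum_Ap_t(A)\zeta_t(A)^2\le\frac{\gamma^2}4.$$

*Upper bound on the weight.* Put $C=\sum_t\sum_Ap_t(A)c_t(A)$. For $u\ge-1/2$ we have $1/(1+u)\le1-u+2u^2$. Hence
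$$\mathbb E\ln W_{T+1}\le-\frac\gamma2\mathbb EC+\frac{\gamma^2T}2.\tag{5}$$

*Lower bound on the weight.* Fix a run and any $h\in\mathcal H$, and follow an expert $A$ faithful to $h$. There are two cases in a revealing round.

- If $\bar A(x_t)=\bar h(x_t)$, stay with $A$. Its weight is multiplied by $(1-\theta)/(1+\zeta_t(h))$.
- Otherwise, pass to a faithful correction by (F2). One of $\zeta_t(A)$ and $\zeta_t(h)$ is zero, so $1+\zeta_t(A)\le2(1+\zeta_t(h))$. The followed weight is multiplied by at least $\theta/\big(2(k+1)(1+\zeta_t(h))\big)$.

By (F1), the second case occurs at most $d$ times. Since $(1-\theta)^T\ge e^{-d}$, every $h$ satisfies
$$\ln W_{T+1}\ge-\Lambda-\sum_t\ln(1+\zeta_t(h)).\tag{6}$$

*Uniformity over $h$.* Define
$$Y(h)=\sum_t\Big[\ln(1+\zeta_t(h))-\frac\gamma2c_t(h)\Big].$$
We claim that $\mathbb E\max_hY(h)\le\Lambda$.

List the points of $N[x_1],\dots,N[x_T]$ consecutively, with each neighborhood in a fixed order. The list has length at most $n=(k+1)T$. For each $F\subseteq[n]$ with $|F|\le d$, run SOA on the list. Feed it its own prediction as the label, except at positions in $F$, where the label is flipped. Every $h\in\mathcal H$ is reproduced by some $F$, namely the set of positions at which SOA errs when fed the labels of $h$.

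Define $Y(F)$ like $Y(h)$, replacing $\bar h(x_t)$ by the largest label assigned in the $t$-th neighborhood. That label depends only on $F$ and $x_1,\dots,x_t$. So the $t$-th factor of $e^{Y(F)}$ has conditional expectation of the form $(1+u)e^{-u}\le1$, and $\mathbb Ee^{Y(F)}\le1$. There are at most $\binom{n+d}d\le e^\Lambda$ sets $F$. Jensen's inequality gives $\mathbb E\max_FY(F)\le\ln\sum_F\mathbb Ee^{Y(F)}\le\Lambda$, proving the claim.

*Conclusion.* By (6),
$$-\frac\gamma2\min_h\sum_tc_t(h)\le\max_hY(h)+\Lambda+\ln W_{T+1}.$$
Taking expectations and using (5) gives
$$\mathbb E\Big[C-\min_h\sum_tc_t(h)\Big]\le\frac{4\Lambda}\gamma+\gamma T.$$
Exploration adds at most $\gamma T$ to the expected regret. Substituting $\gamma=\sqrt{2\Lambda/T}$ gives $4\sqrt{2\Lambda T}$. $\blacksquare$

### D.2 Lower Bound

**Lemma 11.** *For every power of two $q\ge2$, there is a $\big(\frac1{24q^2},\frac{24}{q^2}\big)$-hard gadget over $\mathbb F_q$ of out-degree $2$.*

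**Proof.** *Construction.* Create leaves $\ell_{b,j}$ for $b\in\{1,2\}$ and $j\in\mathbb F_q$. Add the following nodes, and give each of them a guard.

- For each $(i,j)\in\mathbb F_q^2$, add a *cross node* $u_{i,j}$ with arcs to $\ell_{1,i}$ and $\ell_{2,j}$. It prefers the first.
- For each $b$ and each ordered pair $i\ne j$, add a *side node* with arcs to $\ell_{b,i}$ and $\ell_{b,j}$.

Let $h_s(\ell_{b,j})=\mathbf 1\{j\ne s_b\}$, and let $h_s$ vanish elsewhere. Define
$$\xi_s(i,j)=\Big(\mathbf 1\{i=s_1\}-\frac1q\Big)\Big(\mathbf 1\{j=s_2\}-\frac1q\Big),\qquad \xi_s(B)=\sum_{(i,j)\in B}\xi_s(i,j).$$
The distribution $\mathcal D_s$ is the following mixture.

| Probability | Position | Label |
|---|---|---|
| $1/6$ | uniform cross node $u_{i,j}$ | $0$ with probability $(1+\xi_s(i,j))/2$ |
| $2/6$ | guard of a uniform cross node | $0$ |
| $1/6$ | uniform side node | $1$ |
| $1/6$ | guard of a uniform side node | $0$ |
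| $1/6$ | uniform leaf | fair coin |

We have $|\xi_s(i,j)|\le1$ and $\mathbb E_s\xi_s(i,j)=0$, and $\xi_s$ sums to zero on each row $\{i\}\times\mathbb F_q$. The matrix with entries $\xi_s(i,j)$, indexed by $s$ and $(i,j)$, is the tensor square of an orthogonal projection. Applying it to the indicator of $B$ gives
$$\mathbb E_s\,\xi_s(B)^2\le|B|/q^2.\tag{7}$$

*Excess loss.* Fix $f$. Put $S_b=\{j:f(\ell_{b,j})=0\}$, $n_b=|S_b|$ and $U=\{(i,j):f(u_{i,j})=1\}$.

The cross agents that $f$ classifies as negative form the set $(S_1\times S_2)\setminus U$. For $h_s$, this set is $\{s\}$. The contributions to $6q^2\Delta_s(f)$ are as follows.

- Cross agents contribute at least $(1-1/q)^2-\xi_s(S_1\times S_2)-|U|$.
- Their guards contribute at least $2|U|$.
- If both leaves of a side node are negative, then $f$ errs at that node or at its guard. These errors contribute at least $\frac12\sum_bn_b(n_b-1)$.
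- Leaf agents contribute zero.

Thus
$$6q^2\Delta_s(f)\ge\Big(1-\frac1q\Big)^2-\xi_s(S_1\times S_2)+|U|+\frac12\sum_bn_b(n_b-1).$$
Now $\xi_s(S_1\times S_2)=\prod_b(\mathbf 1\{s_b\in S_b\}-n_b/q)$, and each factor has absolute value at most $1-1/q$. Hence $\Delta_s(f)\ge0$. Averaging over $s$ gives
$$6q^2\Delta(f)\ge\frac14+|U|+\frac12\sum_bn_b(n_b-1).$$
In particular $\Delta(f)\ge1/(24q^2)$. Using $n^2\le1+2n(n-1)$, we also obtain
$$|U|+n_1^2+n_2^2\le48q^2\Delta(f).\tag{8}$$

*Information.* Let $B_v$ be the set of pairs $(i,j)$ whose cross agent ends at $v$. Only the labels of cross agents depend on $s$, so
$$|P_s^f(v,y)-Q^f(v,y)|=\frac{|\xi_s(B_v)|}{12q^2}.$$
Bounding KL divergence by $\chi^2$ divergence gives
$$I(f)\le\sum_{v:B_v\ne\emptyset}\ \sum_{y\in\{0,1\}}\frac{\mathbb E_s\xi_s(B_v)^2}{144q^4\,Q^f(v,y)}.$$
At every leaf, the fair-coin agents ensure $Q^f(v,y)\ge1/(24q)$. We apply (7) to the three kinds of terms.

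- *Cross nodes.* At most $|U|+n_1n_2$ cross agents stay in place. At each such node, $|B_v|=1$ and $Q^f(v,y)\ge1/(12q^2)$. These terms total at most $(|U|+n_1n_2)/(6q^4)$.
- *Positive leaves $\ell_{1,i}$.* Here $B_v$ is row $i$ with $U$ removed. The row sums to zero, so $\xi_s(B_v)=-\xi_s(U\cap(\{i\}\times\mathbb F_q))$. These terms total at most $|U|/(3q^5)$.
- *Positive leaves $\ell_{2,j}$.* Here $B_v\subseteq S_1\times\{j\}$. These terms total at most $n_1/(3q^4)$.

Adding the three bounds and using (8),
$$I(f)\le\frac{|U|+n_1^2+n_2^2}{2q^4}\le\frac{24}{q^2}\Delta(f).\qquad\blacksquare$$

**Proof of Theorem 6.** Suppose first that $T/d\ge\max\{k,12\}$. Let $q\ge2$ be the largest power of two with $q^4\ln q\le T/d$. Then $T/d<32q^4\ln q$, so $\ln q=\Theta(\ln(T/d))$. The gadget of Lemma 11 has $\delta\ge q^{-7}$ and $\alpha\delta=q^{-4}$. Lemma 9 gives expected regret
$$\Omega\big(\min\{T/q^2,\ q^2d\ln q\}\big)=\Omega\big(\sqrt{dT\ln(T/d)}\big)=\Omega(\Psi(T)).$$

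Now suppose that $T/d<\max\{k,12\}$, so that $\ln(k+T/d)=O(\ln k)$. We use the binary encoding idea of Cohen et al. (2024, Theorem 4).

Let $n=\lfloor\log_2k\rfloor$. Create leaves $\ell_{i,w}$ for $i\in[d]$ and $w\in\{0,1\}^n$. For $i\in[d]$ and $b\in[n]$, create a node $x_{i,b}$ with arcs to those $\ell_{i,w}$ with $w_b=1$. The class consists of all classifiers that are positive at exactly one leaf for each $i$ and negative elsewhere. Each has $d$ positive points, so the Littlestone dimension is at most $d$. The induced labelings shatter the $dn$ nodes $x_{i,b}$.

Present $r=\min\{T,dn\}$ of these nodes cyclically, with independent fair labels. Every learner has expected loss $T/2$. The best hypothesis predicts the majority label at each node. A sum of $j$ independent signs has expected absolute value $\Omega(\sqrt j)$, so the expected regret is
$$\Omega\big(r\sqrt{\lfloor T/r\rfloor}\big)=\Omega\big(\min\{T,\sqrt{dnT}\}\big)=\Omega(\Psi(T)).$$

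In both cases, averaging gives a fixed sequence with the stated expected regret. $\blacksquare$
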